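# Trained Transformers Learn Mixtures of Regressions In-context: Prompt Length, Training Dynamics and Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient-based pretraining turns a randomly initialized deep transformer into an in-context learner for the $d$-dimensional mixture of $K$ linear regressions. The trained model predicts the whole conditional law of the next label to any prescribed accuracy. This holds for every prior on bounded parameters, with no condition on the signal-to-noise ratio (SNR) or the mixing weights, and with no warm start. For every fixed $\kappa$, prompts of length $O(d^{1+1/\kappa})$ suffice, with model size, training time and number of prompts polynomial in $d$. The optimal length $O(d)$ suffices at quasi-polynomial cost, and at polynomial cost when the components have separated norms. When each weight dominates the sum of the smaller ones, an attention-only transformer attains length $O(d)$ at polynomial cost, even with non-Gaussian covariates and unknown monotone links. The proof shows that training enforces a system of self-consistency equations whose only solution is the true conditional law. The cost bounds are for schedules that release the layers one at a time; ordinary gradient flow is covered at exponential depth.

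## 1 Introduction

We study whether *training* gives a transformer the ability to solve the mixture of regressions (MoR) problem by in-context learning (ICL). In this model each example satisfies $y_i=\langle\beta_i,x_i\rangle+v_i$, where $v_i$ is Gaussian noise and $\beta_i$ equals $\beta_k^*$ with probability $\pi_k^*$, for $k=1,\dots,K$. The components change from prompt to prompt, and the assignment of examples to components is never shown.

The standard tool for MoR is the Expectation Maximization (EM) algorithm. Its guarantees for general $K$ need separated components and a starting point near the truth (Balakrishnan et al., 2017; Kwon and Caramanis, 2020). The underlying difficulty is that the fixed-point equations of EM for mixtures can have wrong solutions (Jin et al., 2016).

Jin, Balasubramanian and Lai (2024) constructed a transformer that runs gradient EM on its prompt. The construction inherits the requirements of EM: its analysis uses a warm start and, for general $K$, an SNR of order at least $K\log K$. Their training result concerns a different model, a single linear attention layer with a structured initialization, whose prediction is linear in the query and so cannot describe a mixture. In their experiments, however, deep transformers trained from Gaussian initialization do well even at low SNR. They leave open the training dynamics of general transformers on MoR, the insensitivity to initialization, and nonlinear MoR.

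In this work we prove training guarantees that address all three questions. Our **contributions** are as follows.

- Theorem 3.1 shows that a transformer trained from random initialization on finitely many prompts learns the conditional law of a $K$-component MoR in context. It covers all SNRs and weights, with prompt length linear or nearly linear in $d$.
- Theorem 3.2 treats dominated weights, which include two components with unequal weights. Here attention alone suffices, the covariates need only second moments, and each component may have its own unknown monotone link.
- Theorem 4.3 explains why no warm start is needed. Training enforces self-consistency equations, and these have no wrong solution. We also find exactly the weights for which the equations that are linear in the covariate already have this property.

### 1.1 Related works

**Transformers for mixtures:** Pathak et al. (2024) represent the optimal predictor when the components are known. Jin et al. (2024), Chen et al. (2025) and D'Angelo and Flammarion (2026) construct transformers that run EM, tensor power iteration or mirror descent, in the spirit of Bai et al. (2023). We know of no earlier proof that training produces a transformer that infers an unknown MoR from its prompt. Hand-designed algorithms have much better dependence on $K$ and the accuracy than we obtain; see arXiv:2612.50967.

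**Training dynamics:** Existing guarantees cover one linear attention layer (Zhang et al., 2024), looped linear attention (Gatmiry et al., 2024), single-index tasks in a shared subspace (Oko et al., 2024), and attention supervised by a gradient descent teacher (Zhang and Cao, 2026). Gao et al. (2024) and Barboni et al. (2026) study the limit of infinite depth and width. The global convergence theorem of Gao et al. assumes that the limiting flow converges, and treats the dimension and prompt length as constants.

**Boosting and calibration:** We use several known ideas. Residual layers can act as boosting steps (Huang et al., 2018), and untrained heads act as random features (Fu et al., 2023). A predictor that a slightly larger network cannot improve is multicalibrated (Hébert-Johnson et al., 2018; Błasiok et al., 2024). Identity (3) below is the basis of defensive forecasting (Vovk et al., 2005). Calibration with linear tests is known to learn one monotone single-index model (Kalai and Sastry, 2009; Gollakota et al., 2023); Theorem 4.3 gives an analogue for latent mixtures. Our treatment of ordinary gradient flow resembles the borderline Łojasiewicz argument of Gassiat and Suciu (2024).

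## 2 Preliminaries

**Mixture of regression model:** A *task* in $\mathcal M(K,R)$, where $R\ge1$, is the law of
$$y=x^\top\beta_Z^*+v,\qquad x\sim\mathcal N(0,I_d),\quad \mathbb P(Z=k)=\pi_k^*,\quad v\sim\mathcal N(0,\vartheta^2),$$
with $x,Z,v$ independent, $\|\beta_k^*\|\le R$ and $0\le\vartheta\le R$. Components may coincide and weights may vanish. A *prompt* is generated by drawing a task from a prior and then $n$ independent examples from that task.

**Evaluation:** The conditional mean is $x^\top\beta^{\mathsf{OR}}$, where $\beta^{\mathsf{OR}}=\sum_k\pi_k^*\beta_k^*$. Least squares estimates it without detecting the mixture, and it vanishes for a symmetric mixture. We therefore ask for the whole conditional law. Let
$$\varphi(y)=\big(y^g\exp(-y^2/2)/\sqrt{g!}\big)_{g\ge0}\in\ell^2,\qquad \langle\varphi(y),\varphi(y')\rangle=\exp(-(y-y')^2/2).$$
This map has unit norm and is 1-Lipschitz. For a given task, $m(x)=\mathbb E[\varphi(y)\mid x]$ determines the law of $y$ given $x$. The distance between two such vectors is the Gaussian maximum mean discrepancy (Gretton et al., 2012).

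At position $i$ the transformer sees $x_i$ and the earlier examples. It outputs $p_i\in\mathbb R^G$, a prediction of the first $G$ coordinates $\varphi^G(y_i)$. Padding $p_i$ with zeros, we compare it with the oracle that knows the task:
$$\operatorname{Err}(\theta)=\frac1n\sum_{i=1}^n\mathbb E\|p_i-m(x_i)\|^2 .$$

**Transformer architecture:** Let $\operatorname{clip}$ be projection onto the Euclidean unit ball, and let $\sigma$ be the ReLU. Position $i$ carries a state $s_i=[s_i';s_i'']$, initially zero. Here $s_i'\in\mathbb R^G$ is the output part and $s_i''$ is a hidden part of any dimension at most $d$. Given an input scale $\rho$, the tokens are
$$h_i=[1;\ i/n;\ \mathbf 1\{i\text{ odd}\};\ \operatorname{clip}(x_i/\rho);\ \operatorname{clip}(s_i');\ \operatorname{clip}(s_i'')],\qquad \bar h_i=[h_i;\varphi^G(y_i)]\in\mathbb R^D .$$

**Definition 2.1.** A layer with $M$ heads has parameters $(W_1,\dots,W_M,U,V)$, where $U$ has $M^2$ rows. It computes
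$$o_i=\Big(\frac1n\sum_{j<i}\sigma(h_i^\top W_l\bar h_j)\,\bar h_j\Big)_{l\le M},\qquad \chi_i=\big[o_i;\ \sigma(U[h_i;o_i])\big],\qquad s_i\leftarrow s_i+V\chi_i .$$
It is *attention-only* if $\chi_i=o_i$. A transformer is a composition of $L$ layers with parameters $\theta=(\theta_1,\dots,\theta_L)$. Its prediction is $p_i=\operatorname{clip}(s_i')$ at the final state, and its residual is $r_i=\varphi^G(y_i)-p_i$.

**Remark 2.1.** This is the normalized ReLU attention of Jin et al. (2024), with a causal mask and merged key and query matrices. Layers read the prompt coordinates but do not overwrite them. The feed-forward part reads the head outputs directly.

**Training:** At initialization, $W_l$ and $U$ have independent centered Gaussian entries of variance $1/M$ and $1/M^2$ respectively, and $V=0$. Let $\widehat{\mathbb E}$ denote the average over $B$ independent training prompts. The loss is
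$$\widehat L(\theta)=\widehat{\mathbb E}\,\frac1{2n}\sum_{i=1}^n\Big(\|s_i'-\varphi^G(y_i)\|^2-\|s_i'-p_i\|^2\Big).$$
This is the square loss, continued with linear growth outside the unit ball. Gradient flow means any absolutely continuous solution on $[0,T]$ of
$$\dot\theta_\ell(t)=-\eta_\ell(t)\Gamma_\ell(t),\qquad \Gamma(t)\in\partial\widehat L(\theta(t)),\tag{1}$$
where $\partial$ is the Clarke subdifferential.

**Definition 2.2.** Fix $\xi\in(0,1/2)$. A run with *budget* $N$ has $M\ge N\log(L/\xi)$ and $B\ge(LM)^8$, and follows one of three schedules.

- *Progressive:* (1) with $\eta_\ell(t)=\mathbf 1\{t\ge(\ell-1)/N^2\}$, $T=L/N^2$ and $L\ge N^4$. All released layers are trained jointly.
- *Greedy:* for $\ell=1,\dots,L$ in turn, one gradient step of size $10^{-5}$ on $V_\ell$, with $L\ge N^4$.
- *Simultaneous:* (1) with $\eta_\ell\equiv1$, $T=1$ and $\log L\ge N^4$.

The run returns the checkpoint $\widehat\theta$ that minimizes $\widehat{\operatorname{MSE}}=\widehat{\mathbb E}\frac1n\sum_i\|r_i\|^2$ along the trajectory.

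For the first two schedules, $L,M,B$ and the training time can be polynomial in $N$ and $\log(1/\xi)$. The greedy schedule uses polynomially many arithmetic operations. No schedule uses the components, the latent assignments or a teacher algorithm.

**Notation:** We write $c$ for a sufficiently large absolute constant. Parameters carry the Euclidean norm. For a multi-index $\alpha$, $p^\alpha$ is the corresponding monomial and $|\alpha|$ is its degree. We put $\omega_i=i/n$ and $\tilde x_i=\rho\operatorname{clip}(x_i/\rho)$.

## 3 Guarantees for trained transformers on MoR

**Theorem 3.1.** Fix $K,R$, an integer $\kappa\ge1$, and $\varepsilon,\gamma>0$. There are $G$ and $C$, depending only on these numbers, such that the following holds for every $d$ and every prior on $\mathcal M(K,R)$. With $\rho=Cd$, a run with budget $N$ satisfies
$$\operatorname{Err}(\widehat\theta)\le\varepsilon$$
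with probability at least $1-2\xi$ in each of these cases:

- (a) $n\ge Cd^{1+1/\kappa}$ and $N\ge(Cd)^{c\kappa^2K^2}$;
- (b) $n\ge Cd$ and $N\ge\exp(C\log^3(2d))$;
- (c) $n\ge Cd$, $N\ge(Cd)^{cK^2}$, and almost surely the norms $\|\beta_k^*\|$ differ pairwise by at least $\gamma$.

Cases (a) and (b) impose no separation, balance or zero-mean condition. The exponents of $d$ in (a) and (c) do not depend on $\varepsilon$, and the budget never depends on $n$.

The order $d$ for the prompt length cannot be improved. Take $K=1$ and $\beta_1^*$ uniform on the unit sphere. Then $d/2$ examples leave undetermined the sign of the part of $\beta_1^*$ orthogonal to their covariates. The guarantee also goes beyond in-context kernel regression. The function $m$ is not a polynomial, whereas rotation-invariant kernel regression with polynomially many samples fits only polynomials of bounded degree in high dimension (Ghorbani et al., 2021).

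We next consider nonlinear mixtures. Let $\mathcal D(K,R,\gamma)$ consist of the tasks $y=f_Z(x^\top\beta_Z^*)+v$, with $Z,v,\beta_k^*$ as before, that satisfy three conditions.

- The law of $x$ is arbitrary subject to $\mathbb E\|x\|^2\le R^2d$ and $\mathbb E(x^\top\beta_k^*)^2\le R^2$.
- Each link has $|f_k(0)|\le R$ and difference quotients in $[1/R,R]$.
- The weights are *dominated*: $\pi_k^*\ge(1+\gamma)\sum_{l>k}\pi_l^*$ for every $k$.

All of these may change between prompts.

**Theorem 3.2.** Fix $K,R,\gamma,\varepsilon$. There are $G$ and $C$ such that the following holds for every $d$ and every prior on $\mathcal D(K,R,\gamma)$. If $\rho=Cd$, $n\ge Cd$ and $N\ge(Cd)^c$, then $\operatorname{Err}(\widehat\theta)\le\varepsilon$ with probability at least $1-2\xi$. This also holds for attention-only transformers.

**Remark 3.1.** In both theorems $G$ and $C$ come from a compactness argument. We obtain the dependence on $d$, but no explicit rate in $\varepsilon$.

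For the easier target of Jin et al. (2024), the conditional mean, training recovers their high-SNR rate at every SNR.

**Proposition 3.3.** Let $n\ge\max(d,2)$ and $\rho=Rn$. Replace $\varphi^G(y)$ by the scalar $\operatorname{clip}(y/\rho)$ and put $\hat y_i=\rho p_i$. For every prior on $\mathcal M(K,R)$, an attention-only run with $N\ge\rho^c$ has, with probability at least $1-2\xi$, a checkpoint at which
$$\frac1n\sum_{i>n/2}\mathbb E(\hat y_i-x_i^\top\beta^{\mathsf{OR}})^2\le C_R\,\frac dn .$$

The proofs are in Appendix A. They rest on the three results of the next section, which are proved in Appendix B.

## 4 Understanding what training enforces

### 4.1 Dynamics of deep transformers

For $k\ge b\ge1$, a *$(k,b)$-probe* is a sequence of the form
$$F_i=h_i^{\alpha_0}\prod_{l=1}^{b'}\Big(\frac1n\sum_{j<i}\bar h_j^{\alpha_l}\Big),\qquad 1\le b'\le b,\quad |\alpha_1|,\dots,|\alpha_{b'}|\ge1,\quad \sum_{l=0}^{b'}|\alpha_l|\le k .$$
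Note that $|F_i|\le1$. Forming the tokens from the final state, define
$$\operatorname{Res}_{k,b}(\theta)=\max_{F,\ g<G}\Big|\mathbb E\,\frac1n\sum_ir_{i,g}F_i\Big| .$$
Define $\widehat{\operatorname{Res}}_{k,b}$ in the same way with $\widehat{\mathbb E}$. The probes may involve the predictions of the transformer itself.

**Theorem 4.1.** Let $\zeta\in(0,1/2)$ and $N\ge(2^kD/\zeta)^{cb}$. With probability at least $1-\xi$ over the initialization, every run with budget $N$ has a checkpoint with $\widehat{\operatorname{Res}}_{k,b}\le\zeta$. For $b=1$ this also holds for attention-only transformers.

The proof allows the early layers to move far from their initialization. It uses only that the last layers have not yet moved much, so their gradients still measure the correlation between residuals and probes.

### 4.2 Analysis of pre-training

**Theorem 4.2.** In the setting of Theorem 4.1, with probability at least $1-2\xi$, its conclusion holds and every checkpoint satisfies
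$$|\operatorname{Res}_{k,b}-\widehat{\operatorname{Res}}_{k,b}|\le\zeta,\qquad |\operatorname{MSE}-\widehat{\operatorname{MSE}}|\le\zeta,$$
where $\operatorname{MSE}=\mathbb E\frac1n\sum_i\|r_i\|^2$.

Both theorems hold for any label embedding of norm at most one.

### 4.3 Identification of the mixture

Appendix A shows that small $\operatorname{Res}_{k,b}$ forces the following equations to hold approximately *within most individual tasks*. Writing $z_k=x^\top\beta_k^*$, they are
$$\mathbb E\big[(m(z)-p)\,P(z)\ \big|\ p\big]=0\quad\text{for all polynomials $P$ of degree at most }q.\tag{2}$$
These equations play the role of the fixed-point equations of EM. Nothing is known about the form of the trained prediction $p$, so we allow any joint law of $(z,p)$.

**Theorem 4.3.** Let $\pi_1^*,\dots,\pi_K^*>0$ and $\vartheta\ge0$, and put
$$\mu_z=\sum_k\pi_k^*\delta_{f_k(z_k)},\qquad m(z)=\int\varphi\,d\big(\mu_z*\mathcal N(0,\vartheta^2)\big).$$
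Let $z\in\mathbb R^K$ and $p\in\ell^2$ be random, with $\mathbb E\|z\|^q<\infty$ and $\|p\|\le1$. Then (2) implies $p=m(z)$ almost surely in either of two cases:

- (i) $q=K$ and every $f_k$ is the identity;
- (ii) $q=1$, every $f_k$ is strictly increasing, and $\pi_k^*>\sum_{l>k}\pi_l^*$ for every $k$.

If the weights, in decreasing order, violate the condition in (ii), then the implication for $q=1$ fails for some linear MoR with Gaussian covariates.

The equations with $q=1$ involve $O(d)$ features of $x$, which gives Theorem 3.2. Those with $q=K$ would involve about $d^K$ features. Theorem 3.1 avoids this by using probes that first compress $x$ to the span of the components.

## 5 Conclusions

We have shown that pretraining from random initialization produces transformers that learn mixtures of regressions in context, without the SNR condition or warm start used in the analysis of EM. Three questions remain open. The first is an explicit dependence on $\varepsilon$ and $K$. The second is whether prompt length $O(d)$ is attainable at polynomial cost when norms tie and the weights are not dominated, as in the symmetric two-component model. The third is whether polynomial depth suffices for the simultaneous schedule.

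## A Proof of Theorems in Section 3

We drop the stars on $\beta_k^*$ and $\pi_k^*$. Constants are chosen in the order $G$, then a tolerance $\tau$, then $C$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

### A.1 Compressing the covariates

For a task in $\mathcal M(K,R)$ put $w_k=\|\beta_k\|^2+\vartheta^2$. We use the moment statistics of Li (1991, 1992). Gaussian integration by parts gives
$$\Sigma:=\mathbb E[\varphi_0(y)(I-xx^\top)]=\sum_k\frac{\pi_k}{(1+w_k)^{3/2}}\beta_k\beta_k^\top,$$
$$\mathbb E[\varphi_{2l+1}(y)x]=\frac{(2l+1)!!}{\sqrt{(2l+1)!}}\sum_k\frac{\pi_k}{(1+w_k)^{3/2}}\Big(\frac{w_k}{1+w_k}\Big)^l\beta_k .$$
The matrix $\Sigma$ is positive semidefinite, with rank at most $K$ and trace at most $1/2$. Define a matrix $A$ and an exponent $a$ for each case of Theorem 3.1.

- (a) $A=\Sigma^\kappa$ and $a=\kappa$.
- (b) $A=\Sigma$ and $a=1$.
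- (c) $A$ has rows $\mathbb E[\varphi_{2l+1}(y)x^\top]$ for $0\le l<K$, and $a=1$.

In every case $\|A\|_F\le1$, and the row space of $A$ is $\operatorname{span}\{\beta_k:\pi_k>0\}$. In case (c) these facts follow from Bessel's inequality and the invertibility of a Vandermonde matrix.

Let $\iota_j$ be the indicator of either the odd or the even positions.

**Lemma A.1.** Fix $\tau\in(0,1)$ and $G\ge2K$. If $C$ is large enough, there are matrices $A_i$ and an integer $q\ge a$ with three properties.

1. $A_i$ depends only on the examples $j<i$ with $\iota_j=0$.
2. Each entry of $A_i$ is a task-independent polynomial, of degree at most $q$ and weight at most $\rho^{4q}$, in averages $\frac1n\sum_{j<i}\bar h_j^\alpha$ with $1\le|\alpha|\le4$.
3. For every task and every $i$, $\|A_i-\omega_i^aA\|_F$ has $L^{2K}$ norm at most $\tau$.

Here $q=\kappa$ in (a), $q\le C_{K,\tau}\log(2d)$ in (b), and $q=1$ in (c).

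*Proof.* In case (c), let $A_i$ have rows $\frac2n\sum_{j<i}(1-\iota_j)\varphi_{2l+1}(y_j)\tilde x_j^\top$. The summands are independent and sub-Gaussian, and $\mathbb P(\|x\|>\rho)\le d/\rho^2$. Hence the norm in property 3 is at most $C_K(\sqrt{d/n}+\sqrt d/\rho)$, which is at most $\tau$ for large $C$.

For the other cases, put
$$\widehat\Sigma_i=\frac2n\sum_{j<i}(1-\iota_j)\varphi_0(y_j)(I-\tilde x_j\tilde x_j^\top),\qquad E=\widehat\Sigma_i-\omega_i\Sigma,\qquad \Delta=\|E\|_{\rm op}.$$
By Cauchy–Schwarz, $\|\mathbb EE\|_{\rm op}=O(1/n+\sqrt d/\rho)$. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-2\exp(-u)$,
$$\Delta=O\Big(\sqrt{(d+u)/n}+(d+u)/n+\sqrt d/\rho\Big).$$
We take $A_i=Q(\widehat\Sigma_i)$ for a polynomial $Q$ of degree at most $q$ and weight at most $3^q$. Entries of $\widehat\Sigma_i$ have weight at most $8\rho^2$. So entries of $A_i$ have weight at most $(24d\rho^2)^q\le\rho^{4q}$.

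In case (a), let $Q(t)=t^\kappa$ and expand $(\omega_i\Sigma+E)^\kappa$. Every term other than $E^\kappa$ contains a factor $\Sigma$, whose Frobenius norm is at most one. Therefore
$$\|A_i-\omega_i^\kappa A\|_F\le2^\kappa(\Delta+\Delta^\kappa)+\sqrt d\,\Delta^\kappa .$$
The $L^{2K\kappa}$ norm of $\Delta$ is at most $C_{K,\kappa}C^{-1/2}d^{-1/(2\kappa)}$. Property 3 follows for large $C$.

In case (b), put $\tau'=\tau/(6\sqrt K)$, $l=\lceil\log_2(2d)\rceil$, $J=\lceil l/\tau'^2\rceil$ and $q=2J+1$. Let $Q$ be the polynomial given on $[-1,1]$ by
$$Q(t)=t\,\mathbb P\big(\operatorname{Bin}(J,t^2)\ge l\big).$$
Its weight is at most $3^J$. On $[-1,1]$ we have $|Q(t)-t|\le3\tau'$. This is immediate if $Jt^2\le2l$. Otherwise Chebyshev's inequality gives $|Q(t)-t|\le4/(J|t|)\le3\tau'$. For $|t|\le\tau'/4$ we also have $|Q(t)|\le|t|(3Jt^2/l)^l\le\tau'/d$.

Suppose $\Delta\le\tau'/4$. By Weyl's inequality, at most $K$ eigenvalues of $\widehat\Sigma_i$ exceed $\Delta$ in modulus. Let $\Sigma'$ be the part of $\widehat\Sigma_i$ on these eigenvalues. Then
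$$\|Q(\widehat\Sigma_i)-\Sigma'\|_F\le3\sqrt K\tau'+\tau',\qquad \|\Sigma'-\omega_i\Sigma\|_F\le2\Delta\sqrt{2K}.$$
The sum is at most $5\sqrt K\tau'=5\tau/6$.

The event $\Delta>\tau'/4$ has probability at most $2\exp(-\Omega(\tau'^2Cd))$. On it the error is at most $d\rho^{4q}+1$, by property 2. Its contribution to the $L^{2K}$ norm therefore tends to zero as $C\to\infty$, uniformly in $d$. ∎

### A.2 Stable identification

Put $\Psi(x)=[1;Ax]^{\otimes K}$ in the setting of Theorem 3.1. Put $\Psi(x)=[1;z]$, with $z_k=x^\top\beta_k$, in the setting of Theorem 3.2.

**Lemma A.2.** Fix $\varepsilon'>0$. The following holds for all sufficiently large $G$, uniformly over $d$ and the tasks of the class. Let $x$ have the covariate law of the task, and let $p$ be any random vector in the unit ball of $\mathbb R^G$. If
$$\big\|\mathbb E[(m_g(x)-p_g)\,p^\alpha\,\Psi(x)]\big\|\le G^{-2}\quad\text{for all }g<G,\ |\alpha|\le G,$$
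then $\mathbb E\|m(x)-p\|^2\le\varepsilon'$.

*Proof.* Suppose there are counterexamples along a sequence $G\to\infty$.

We first remove the dependence on $d$. In the Gaussian setting, rotate so that the $\beta_k$ lie in the first $K$ coordinates, and let $u\sim\mathcal N(0,I_K)$ be those coordinates of $x$. Add independent coordinates if $d<K$. This does not change the norms in the hypothesis. In the other setting let $u=z$. In both, $m$ and $\Psi$ are functions of $u\in\mathbb R^K$, and $u$ and $\Psi$ are uniformly bounded in $L^2$.

Pass to a subsequence along which the weights and $\vartheta$ converge. We may also assume that the $\beta_k\in\mathbb R^K$ converge in the Gaussian setting, and that the links converge locally uniformly in the other. The constraints of each class persist in the limit. By tightness and Skorokhod's theorem, we may assume that $(u^G,p^G)\to(u,p)$ almost surely in $\mathbb R^K\times[-1,1]^{\mathbb N}$.

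Since $\varphi$ is bounded and Lipschitz, $m^G(u^G)\to m(u)$ in norm, while $p^G\to p$ weakly in $\ell^2$. Uniform integrability gives $\mathbb E[(m_g-p_g)p^\alpha\Psi]=0$ for all $g,\alpha$. Polynomials are dense in $C([-1,1]^{\mathbb N})$, so
$$\mathbb E[(m_g-p_g)\Psi\mid p]=0 .$$

Discard the components of limiting weight zero. In the Gaussian setting each remaining $z_k$ is a linear function of $Au$, so (2) holds with degree $K$. In the other setting it holds with degree one. Theorem 4.3 gives $p=m(u)$. Finally,
$$\mathbb E\|m^G-p^G\|^2=\mathbb E\langle m^G-p^G,m^G\rangle-\mathbb E\langle m^G-p^G,p^G\rangle .$$
The first term tends to zero by bounded convergence. The second is at most $G\cdot G^{-2}$ in modulus, by hypothesis. This is a contradiction. ∎

### A.3 Common steps

The prediction $p_i$ depends only on $x_i$ and earlier examples. Given these and the task, $r_{i,g}$ has mean $m_g(x_i)-p_{i,g}$. In particular, $\operatorname{MSE}-\operatorname{Err}$ does not depend on $\theta$.

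By Theorems 4.1 and 4.2, with probability at least $1-2\xi$ there is a checkpoint $\theta$ with
$$\operatorname{Res}_{k,b}(\theta)\le2\zeta,\qquad \operatorname{Err}(\widehat\theta)\le\operatorname{Err}(\theta)+2\zeta .$$
It is therefore enough to choose $k$, $b$ and $\zeta\le\varepsilon/4$ so that the first inequality implies $\operatorname{Err}(\theta)\le\varepsilon/2$.

The bound on $\operatorname{Res}_{k,b}$ is a signed average over tasks. To control individual tasks we use the following identity, valid for any vectors $\Phi_i$:
$$\Big\|\frac1n\sum_ir_{i,g}\Phi_i\Big\|^2=\frac2n\sum_ir_{i,g}\Big(\frac1n\sum_{j<i}r_{j,g}\langle\Phi_i,\Phi_j\rangle\Big)+\frac1{n^2}\sum_ir_{i,g}^2\|\Phi_i\|^2.\tag{3}$$

Let $I$ be a random position independent of the prompt and the task, and put
$$X_{g,\alpha}=\big\|\mathbb E[r_{I,g}\,p_I^\alpha\,\Psi(x_I)\mid\text{task}]\big\|,\qquad g<G,\ |\alpha|\le G .$$
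Here $r_{I,g}$ may be replaced by $m_g(x_I)-p_{I,g}$. Suppose every $\mathbb EX_{g,\alpha}$ is small enough in terms of $G$ and $\varepsilon'$. By Markov's inequality and a union bound, the hypothesis of Lemma A.2 holds outside a set of tasks of prior probability $\varepsilon'$. Since $\|m-p\|^2\le4$, we then have
$$\mathbb E\|m(x_I)-p_I\|^2\le5\varepsilon'.\tag{4}$$

### A.4 Proof of Theorem 3.2

Take $I$ uniform, $\varepsilon'=\varepsilon/10$, and $G$ from Lemma A.2. Apply (3) with $\Phi_i=p_i^\alpha[1;\tilde x_i]$. The inner average is a combination of $(2G+3,1)$-probes, of weight at most $2(1+d\rho^2)$. With $\zeta=\rho^{-4}$ we get
$$\mathbb E\Big\|\frac1n\sum_ir_{i,g}\Phi_i\Big\|^2\le\frac{16}\rho+\frac{4(1+R^2d)}n .$$
Pair the vector on the left with $[1;0]$ and with each $[0;\beta_k]$. Replacing $\tilde x_i^\top\beta_k$ by $x_i^\top\beta_k$ changes the conditional expectation by at most $2R^2\sqrt d/\rho$, by Cauchy–Schwarz.

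Jensen's inequality now gives $\mathbb EX_{g,\alpha}\le C_{K,R}C^{-1/2}$. So (4) holds for large $C$, and $\operatorname{Err}(\theta)\le\varepsilon/2$. For large $C$ we also have $2^{2G+3}D/\zeta\le\rho^6$, which gives the stated budget. Since $b=1$, attention-only layers suffice. ∎

### A.5 Proof of Theorem 3.1

Take $\mathbb P(I=i)\propto\omega_i^{2aK}$. Let $\varepsilon'=(\varepsilon/20)(\varepsilon/16)^{2aK}$, and take $G\ge2K$ from Lemma A.2. Fix $g,\alpha$ and a parity class, and define
$$\Phi_i=\iota_i\,\omega_i^{2aK}p_i^\alpha\Psi(x_i),$$
$$F_i=\iota_ip_i^\alpha\cdot\frac1n\sum_{j<i}\iota_j\,\omega_j^{2aK}p_j^\alpha\,r_{j,g}\big(\omega_i^{2a}+\langle A_i\tilde x_i,A_i\tilde x_j\rangle\big)^K .$$
The features $\Phi_i$ depend on the unknown task, but the formula for $F_i$ does not.

Expand the $K$-th power and use Lemma A.1. This shows that $F$ is a combination of $(k,b)$-probes of weight at most $\rho^{15qK}$, where $k=2G+16qK$ and $b=2qK+1$. With $\zeta=\rho^{-16qK}$,
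$$\Big|\mathbb E\frac1n\sum_ir_{i,g}F_i\Big|\le2/\rho .$$

Replacing $A_i\tilde x_i$ and $A_i\tilde x_j$ by $\omega_i^aAx_i$ and $\omega_i^aAx_j$ turns $F_i$ into the inner average of (3). We bound the cost of this replacement. Given the task, $x_j$ is independent of $A_i$ whenever $\iota_j=1$, including $j=i$. Moreover,
$$\|A_i\tilde x_j-\omega_i^aAx_j\|\le\|(A_i-\omega_i^aA)x_j\|+\|Ax_j\|\mathbf 1\{\|x_j\|>\rho\}.$$
By Gaussian moment bounds and Lemma A.1, the right side has $L^{2K}$ norm at most $C_K(\tau+(d/\rho^2)^{1/(4K)})$. Also $\|Ax_j\|$ has $L^{2K}$ norm at most $C_K$. All other factors are bounded, so Hölder's inequality and (3) give
$$\mathbb E\Big\|\frac1n\sum_ir_{i,g}\Phi_i\Big\|^2\le\frac4\rho+C_K'\Big(\tau+(d/\rho^2)^{1/(4K)}+\frac1n\Big).$$

Add the two parity classes, and note that $\frac1n\sum_i\omega_i^{2aK}\in[\frac1{2aK+1},1]$. Taking $\tau$ small and then $C$ large makes every $\mathbb EX_{g,\alpha}$ as small as we like, uniformly in $d$. Thus (4) holds. Splitting the positions at $\omega_i=\varepsilon/16$ gives
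$$\operatorname{Err}(\theta)\le4\cdot\frac\varepsilon{16}+(16/\varepsilon)^{2aK}\cdot5\varepsilon'=\frac\varepsilon2 .$$

For large $C$, the budget required by Theorem 4.1 is $\rho^{O(q^2K^2)}$. Substituting the three values of $q$ from Lemma A.1 gives the three stated bounds. ∎

### A.6 Proof of Proposition 3.3

Let $\tilde y_j=\rho\operatorname{clip}(y_j/\rho)$ and
$$F_i=\frac1n\sum_{j<i}\big(\langle\tilde x_i,\tilde x_j\rangle\tilde y_j-\hat y_i\big).$$
This is a combination of $(3,1)$-probes of weight at most $2\rho^4$. With $\zeta=\rho^{-6}$, Theorems 4.1 and 4.2 give a checkpoint with $|\frac1n\sum_i\mathbb E(\tilde y_i-\hat y_i)F_i|\le4/n$.

Clipping alters some example with probability $O(\exp(-\Omega(n^2)))$, and all terms have second moments polynomial in $\rho$. So we may remove the tildes at a cost of $C_R/n$. Then $F_i$ becomes $\frac{i-1}n(x_i^\top\hat\beta_i-\hat y_i)$, where $\hat\beta_i=\frac1{i-1}\sum_{j<i}y_jx_j$. By conditioning, we may replace $y_i$ with $x_i^\top\beta^{\mathsf{OR}}$.

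Now use $2(u-\hat y)(u'-\hat y)\ge(u-\hat y)^2-(u-u')^2$ and $\mathbb E\|\hat\beta_i-\beta^{\mathsf{OR}}\|^2\le4R^2d/(i-1)$. This gives
$$\frac1n\sum_i\frac{i-1}n\mathbb E(\hat y_i-x_i^\top\beta^{\mathsf{OR}})^2\le\frac{4R^2d+C_R'}n .$$
The claim follows because $(i-1)/n\ge1/4$ for $i>n/2$. ∎

## B Proof of Theorems in Section 4

### B.1 An untrained layer contains every probe

For $\psi\in L^2(\mathcal N(0,I_s))$ write $f_\psi(u)=\mathbb E_w[\psi(w)\sigma(w^\top u)]$, where $w\sim\mathcal N(0,I_s)$. Let $\mathcal U=\{u\in\mathbb R^s:u_1=1,\ \|u\|\le60\}$. The constants $c_1,c_2,\dots$ are absolute.

**Lemma B.1.** Let $P(u)=\prod_{l=1}^k\langle v_l,u\rangle$ and $\delta\in(0,1/2)$. There is $\psi$ with $|f_\psi-P|\le\delta|P|$ on $\mathcal U$ and $\|\psi\|_{L^2}\le(2^k/\delta)^{c_1}\prod_l\|v_l\|$.

*Proof.* Since $u_1=1$, we may assume that $k$ is even. For even $j\ge2$, the normalized Hermite coefficient of the ReLU satisfies $|\sigma_j|=(j-3)!!/\sqrt{2\pi\,j!}\ge2^{-j}$.

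For even $j\ge k$, let $\psi_j$ be the pairing of the normalized Hermite tensor of order $j$ with $v_1\otimes\dots\otimes v_k\otimes\mathbf e_1^{\otimes(j-k)}$, divided by $\sigma_j$. Orthogonality and the homogeneity of $\sigma$ give
$$f_{\psi_j}(u)=\|u\|^{1-j}P(u)\quad\text{on }\mathcal U,\qquad \|\psi_j\|_{L^2}\le2^j\prod_l\|v_l\| .$$

It remains to cancel the power of $\|u\|$. Put $t=\|u\|^{-2}\in[60^{-2},1]$ and $k'=(k-1)/2$, and consider
$$\Theta_J(t)=t^{k'}\sum_{l=0}^J\binom{k'+l-1}l(1-t)^l .$$
This equals $\mathbb P(X\le J)$ for a negative binomial variable $X$ with $\mathbb E(1+t/2)^X\le2^{k'}$. Hence $1-\delta\le\Theta_J\le1$ for some $J=O(\log(2^k/\delta))$.

The function $\Theta_J$ is a combination of $\|u\|^{1-j}$ over even $j\in[k,k+2J]$, of weight at most $2^{k+2J+1}$. Take the same combination of the $\psi_j$. ∎

**Lemma B.2.** Let $W\in\mathbb R^{M\times s}$ have independent $\mathcal N(0,1/M)$ entries, with $M\ge c_2\delta^{-5}(s+\log(1/\xi))$. With probability at least $1-\xi$, $\|W\|_{\rm op}\le3$, and for every $\psi$ there is $v$ with
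$$\|v\|\le\|\psi\|_{L^2},\qquad \sup_{u\in\mathcal U}|f_\psi(u)-\langle v,\sigma(Wu)\rangle|\le\delta\|\psi\|_{L^2}.$$

*Proof.* Let $\hat{\mathsf k}(u,u')=\langle\sigma(Wu),\sigma(Wu')\rangle$ and $\mathsf k=\mathbb E\hat{\mathsf k}$. When $\|W\|_{\rm op}\le3$, both are $O(1)$-Lipschitz on $\mathcal U^2$. Fact C.2 and a net of mesh of order $\delta^2$ show that, with the stated probability, $\|W\|_{\rm op}\le3$ and $\sup|\hat{\mathsf k}-\mathsf k|\le\delta^2$.

Normalize $\|\psi\|_{L^2}=1$. Let $\lambda$ range over finitely supported signed measures on $\mathcal U$ of total variation at most one. By the minimax theorem and Cauchy–Schwarz,
$$\min_{\|v\|\le1}\sup_\lambda\int\big(f_\psi-\langle v,\sigma(Wu)\rangle\big)d\lambda=\sup_\lambda\Big(\int f_\psi\,d\lambda-\sqrt{\hat{\mathsf k}(\lambda,\lambda)}\Big)\le\sup_\lambda\Big(\sqrt{\mathsf k(\lambda,\lambda)}-\sqrt{\hat{\mathsf k}(\lambda,\lambda)}\Big)\le\delta,$$
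where $\mathsf k(\lambda,\lambda)=\iint\mathsf k\,d\lambda\,d\lambda$. ∎

From now on, $W$ denotes the matrix whose rows are the vectorized $W_1,\dots,W_M$ of a layer. The attention scores are then $W(h_i\otimes\bar h_j)$.

**Lemma B.3.** In the setting of Theorem 4.1, with probability at least $1-\xi$, every layer has two properties at initialization. First, $\|W\|_{\rm op},\|U\|_{\rm op}\le3$. Second, for each $(k,b)$-probe $F$ there is $v$ with
$$\|v\|\le N_0:=(2^k/\zeta)^{c_3b},\qquad |\langle v,\chi_i\rangle-F_i|\le\zeta/8$$
for all prompts, input states and positions.

*Proof.* Put $\delta=\zeta/(100k)$ and $N_1=(2^k/\delta)^{c_1}$. Apply Lemma B.2 to every $W$ and $U$, with accuracy $\delta/N_1^{b+1}$ and failure probability $\xi/(2L)$. The matrix $W$ has $M$ rows and at most $D^2$ columns. The matrix $U$ has $M^2$ rows and at most $2MD$ columns. So the width conditions follow from $M\ge N\log(L/\xi)$ when $c$ is large. Since $\|h_i\|^2\le6$ and $\|\bar h_j\|^2\le7$, both $h_i\otimes\bar h_j$ and $[h_i;o_i]$ lie in the corresponding sets $\mathcal U$.

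A monomial of degree at most $k$ in $(h_i,\bar h_j)$ is a product of $k$ coordinates of $h_i\otimes\bar h_j$. By Lemmas B.1 and B.2, it is within $2\delta$ of $\langle v,\sigma(W(h_i\otimes\bar h_j))\rangle$ for some $\|v\|\le N_1$. Reading the constant coordinate of each head, we get a linear function of $o_i$, of norm at most $N_1$, within $2\delta$ of any given probe with one average. This proves the lemma for $b=1$ using attention alone.

For a general probe, replace each average by its linear approximation. The result $P$ is a product of at most $k$ linear forms in $[h_i;o_i]$, whose norms have product at most $N_1^b$. Also
$$|P-F_i|\le(1+2\delta)^b-1\le4k\delta,$$
so $|P|\le2$. Lemmas B.1 and B.2, applied to $U$, approximate $P$ within $3\delta$ by a vector of norm at most $N_1^{b+1}\le N_0$. The total error is at most $7k\delta\le\zeta/8$. ∎

### B.2 Proof of Theorem 4.1

We work on the event of Lemma B.3. Call layer $\ell$ *fresh* at $\theta$ if
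$$\sum_{\ell'\ge\ell}\|\theta_{\ell'}-\theta_{\ell'}(0)\|<1/N .$$

**Lemma B.4.** If layer $\ell$ is fresh at $\theta$ and $\widehat{\operatorname{Res}}_{k,b}(\theta)>\zeta$, then every $\Gamma\in\partial\widehat L(\theta)$ satisfies $\|\Gamma_\ell\|\ge1/N$.

*Proof.* Measure states $S=(s_i)$ in the norm $\max_i\|s_i\|$. When $\|W\|_{\rm op},\|U\|_{\rm op}\le4$, the vector $\chi_i$ is bounded and Lipschitz in $(S,W,U)$, with absolute constants.

For $\ell'\ge\ell$ the norms of the $V_{\ell'}$ sum to less than $1/N$. This has two consequences. The layers after $\ell$ compose to the identity plus an $O(1/N)$-Lipschitz map. The input of layer $\ell$ is within $O(1/N)$ of the final state.

Choose $F$ and $g$ attaining $\widehat{\operatorname{Res}}_{k,b}(\theta)$, and take $v$ from Lemma B.3 for layer $\ell$. Perturb $V_\ell$ to $V_\ell+\epsilon Y$, where $Y=\mathbf e_gv^\top$. The output of layer $\ell$ changes by exactly $\epsilon\langle v,\chi_i\rangle\mathbf e_g$. The final state changes by this amount plus $O(|\epsilon|N_0/N)$.

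Evaluating $\chi_i$ at the final state and the initial $(W,U)$ instead changes $\langle v,\chi_i\rangle$ by $O(N_0/N)$. After that substitution it is within $\zeta/8$ of $F_i$.

The loss at position $i$ is continuously differentiable in $s_i'$, with gradient $-r_i$, and $\|r_i\|\le2$. So at every nearby point where $\widehat L$ is differentiable,
$$\Big|\langle\nabla_{V_\ell}\widehat L,Y\rangle+\widehat{\mathbb E}\frac1n\sum_ir_{i,g}F_i\Big|\le\frac\zeta4+O(N_0/N)\le\frac\zeta2 .$$
The second term on the left is continuous in $\theta$. Taking limits and convex hulls extends the inequality to every Clarke subgradient at $\theta$. Hence $\|\Gamma_\ell\|\ge\zeta/(2N_0)\ge1/N$. ∎

Suppose now that $\widehat{\operatorname{Res}}_{k,b}>\zeta$ at every checkpoint. We have $\widehat L\ge0$ and $\widehat L(\theta(0))\le1/2$. For the two flows, Fact C.1 gives
$$\int_0^T\|\dot\theta\|^2dt=\sum_\ell\int_0^T\eta_\ell\|\Gamma_\ell\|^2dt\le\frac12.\tag{5}$$
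By Cauchy–Schwarz, layer $\ell$ is therefore fresh at time $t$ whenever $\sum_{\ell'\ge\ell}\int_0^t\eta_{\ell'}\le N^{-2}$.

*Progressive schedule.* Layer $\ell$ is fresh and active on $[(\ell-1)/N^2,\ell/N^2]$. By Lemma B.4, the sum in (5) is at least $L/N^4\ge1$, a contradiction.

*Simultaneous schedule.* Layer $\ell$ is fresh on $[0,N^{-2}/(L-\ell+1)]$. The sum in (5) is at least $N^{-4}\sum_{j\le L}1/j\ge N^{-4}\log L\ge1$, a contradiction.

*Greedy schedule.* Before step $\ell$, all layers from $\ell$ on are at initialization. The loss is a differentiable function of $V_\ell$ with $10^5$-Lipschitz gradient, because $\|\chi_i\|^2\le10^5$. The computation in Lemma B.4 gives $\|\nabla_{V_\ell}\widehat L\|\ge1/N$. Each step thus lowers the loss by at least $10^{-5}/(2N^2)$. Over $L\ge N^4$ steps this exceeds $1/2$, a contradiction. ∎

### B.3 Proof of Theorem 4.2

This is the covering argument of Bai et al. (2023). Condition on an initialization in the event of Lemma B.3. By (5), or by the descent inequality for the greedy schedule, the trajectory stays in the ball of radius $\sqrt L$ around $\theta(0)$.

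On this ball all matrices have operator norm at most $4\sqrt L$. Each layer is then $O(L^{3/2})$-Lipschitz in its input and its parameters. So the final state is $(c_4L)^{2L}$-Lipschitz in $\theta$.

The functions $\frac1n\sum_ir_{i,g}F_i$ and $\frac1n\sum_i\|r_i\|^2$ are bounded by 4 and are $O(k)$-Lipschitz in the final state. There are $(2D)^{O(k)}$ of them.

The numbers $D^2$, $k$, $\zeta^{-2}$ and $\log(1/\xi)$ are all at most $M$, and there are $O(LM^4)$ parameters. Hence the ball has a net of log-cardinality $O(L^2M^4\log(LM))$ that approximates all these functions within $\zeta/4$. Since $B\ge(LM)^8$, Hoeffding's inequality and a union bound control all deviations on the net by $\zeta/2$, with probability at least $1-\xi$. ∎

### B.4 Proof of Theorem 4.3

Condition on $p$, and let $\nu$ be the conditional law of $z$. Taking $P=1$ in (2) gives $p=\int m\,d\nu$. It therefore suffices to show that $\mu_z$ is $\nu$-almost surely constant.

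For $P$ of degree at most $q$, put $\bar P=\int P\,d\nu$ and define the finite signed measure
$$\lambda_P=\int(P(z)-\bar P)\,\mu_z\,d\nu(z).$$
By (2), $\int\varphi\,d(\lambda_P*\mathcal N(0,\vartheta^2))=0$. Pairing with $\varphi(y)$ for every $y$ shows that $\lambda_P*\mathcal N(0,\vartheta^2+1)=0$. Taking Fourier transforms gives
$$\lambda_P=0.\tag{6}$$
The noise level plays no further role.

*Case (i).* Draw $z\sim\nu$ and then $Y\sim\mu_z$. Equation (6) says that $\mathbb E[P(z)\mid Y]=\bar P$ whenever $\deg P\le K$.

As in Vidal et al. (2005), consider the polynomial $H_z(t)=\prod_k(t-z_k)$, which vanishes at $t=Y$. Its coefficients have degree at most $K$ in $z$. Therefore
$$0=\mathbb E[H_z(Y)\mid Y]=\bar H(Y),\qquad\text{where }\bar H=\int H_z\,d\nu .$$
The polynomial $\bar H$ is monic of degree $K$, so $Y$ lies in a fixed set $\mathcal T$ of at most $K$ points. All weights are positive, so every $z_k$ lies in $\mathcal T$ almost surely.

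For $t\in\mathcal T$, let $\Lambda_t$ be the Lagrange polynomial equal to one at $t$ and zero on the rest of $\mathcal T$. The polynomial $P(z)=\sum_k\pi_k\Lambda_t(z_k)$ has degree less than $K$ and equals $\mu_z(\{t\})$ almost surely. By (6),
$$0=\lambda_P(\{t\})=\operatorname{Var}_\nu\big(\mu_z(\{t\})\big).$$
Thus $\mu_z$ is constant.

*Case (ii).* We show by induction that each $z_k$ is $\nu$-almost surely constant. Suppose this holds for all $l<k$. Put $\bar z_k=\int z_k\,d\nu$ and $S(t)=\operatorname{sign}(t-f_k(\bar z_k))$. Integrate $S$ against (6) with $P(z)=z_k$.

The components $l<k$ contribute zero, since $z_l$ is constant. By strict monotonicity, $(z_k-\bar z_k)S(f_k(z_k))=|z_k-\bar z_k|$. Hence
$$0=\sum_{l\ge k}\pi_l\int(z_k-\bar z_k)S(f_l(z_l))\,d\nu\ \ge\ \Big(\pi_k-\sum_{l>k}\pi_l\Big)\int|z_k-\bar z_k|\,d\nu .$$
So $z_k$ is constant.

*Necessity of the weight condition.* Suppose the weights are in decreasing order and $\pi_k\le\sum_{l>k}\pi_l$. Then $\pi_k,\dots,\pi_K$ are the side lengths of a closed planar polygon, possibly degenerate. So there are unit vectors $\beta_k,\dots,\beta_K\in\mathbb R^2$ with $\sum_{l\ge k}\pi_l\beta_l=0$. Set $\beta_l=0$ for $l<k$.

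For $x\sim\mathcal N(0,I_2)$, integration by parts shows that $\mathbb E[m_g(x)x]$ is a multiple of $\sum_{l\ge k}\pi_l\beta_l$, hence zero, for every $g$. The constant prediction $p=\mathbb Em(x)$ therefore solves (2) with $q=1$. But $m(x)$ is not constant, because $\mathbb E[y^2\mid x]$ is not. ∎

## C Auxiliary Results

**Fact C.1** (Davis et al., 2020, Theorem 5.8). Let $f$ be locally Lipschitz and semialgebraic, and let $\theta(t)$ be absolutely continuous. Then for almost every $t$, $\frac d{dt}f(\theta(t))=\langle\Gamma,\dot\theta(t)\rangle$ for all $\Gamma\in\partial f(\theta(t))$.

The loss $\widehat L$ satisfies these hypotheses. Its subdifferential is upper semicontinuous with nonempty compact convex values, so (1) has local solutions (Aubin and Cellina, 1984). The bound (5) extends them to $[0,T]$.

**Fact C.2** (Vershynin, 2018, Sections 2.8 and 7.3).

1. If $X_1,\dots,X_M$ are independent and centered, with sub-exponential norms $O(1)$, then $\mathbb P(|\frac1M\sum_lX_l|>t)\le2\exp(-\Omega(M\min(t,t^2)))$.
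2. If $W\in\mathbb R^{M\times s}$ has independent $\mathcal N(0,1/M)$ entries and $s\le M$, then $\mathbb P(\|W\|_{\rm op}>3)\le2\exp(-\Omega(M))$.
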